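# Provably Training ReLU Network Classifiers with Non-convex Constraints at the Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Kolar showed that a wide two-layer ReLU network can be trained under non-convex constraints, provided that the data are anti-concentrated. For accuracy $\epsilon$, their bounds require $\epsilon^{-4}$ samples and width $\epsilon^{-8}$. We give a polynomial-time algorithm that needs only $\tilde O(\epsilon^{-2})$ samples and width $\tilde O(\epsilon^{-2})$, works for every distribution on the unit ball, and returns a single network. With $N$ samples, width $m$, dimension $d$ and search radius $D$, both the optimality gap and the constraint violation are $\tilde O(D/\sqrt N+D^2\sqrt{d/m})$. If learning parity with noise is hard, no polynomial-time algorithm improves the second term by a polynomial factor. Projected stochastic gradient descent, in contrast, can have error of order $m^{-1/6}$. Our analysis does not linearize the network. It shows that the random initialization makes the non-convex problem faced by each neuron globally solvable.

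## 1 Introduction

Requirements on a classifier, such as a minimum recall in every demographic group, lead to constraints that are discontinuous in the model output. When the model is a neural network, its parameterization is a second source of non-convexity. Chen, Wang and Kolar [6] handled both for two-layer ReLU networks whose weights stay in a ball around a random initialization.

Treat the radius and the dimension as constants. For a randomized classifier trained on $N$ samples, the main theorem of [6] gives
$$\text{optimality gap}=O\big(\kappa N^{-1/2}+\kappa m^{-1/4}\big),\qquad \text{violation}=O\big(\kappa^{-1}+N^{-1/2}+m^{-1/4}\big),$$
where $\kappa$ bounds the Lagrange multipliers. It assumes that
$$\mathbb P(|e^\top x|\le t)\le ct\quad\text{for all unit vectors } e \text{ and all } t>0. \tag{1}$$
The width terms come from replacing the network by its linearization. Without (1), that approach gives $m^{-1/6}$, even for unconstrained problems.

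This paper asks how wide the network must be if any polynomial-time algorithm is allowed. We make three contributions. First, we bound both errors by $\tilde O(N^{-1/2}+m^{-1/2})$ without (1), for the same model, initialization and benchmark as [6]. Second, we show that the width term is optimal up to subpolynomial factors under a standard hardness hypothesis, and that the algorithm of [6] does not attain it. Third, we prove a smoothed-complexity result that underlies the algorithm: a ReLU network with small constant total weight, plus a quadratic centered at a Gaussian point, can be minimized globally in polynomial time.

| | Data in the unit ball | Constraints | Samples | Width |
|---|---|---|---|---|
| Chen, Wang and Kolar [6] | satisfying (1) | yes | $\epsilon^{-4}$ | $\epsilon^{-8}$ |
| ReLU linearization [5, 12, 24] | arbitrary | no | $\epsilon^{-2}$ | $\epsilon^{-6}$ |
| Theorem 7 | arbitrary | yes | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

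The table omits logarithms. Our running time is a polynomial of large degree, so the result concerns tractability and is not offered as a practical method.

### 1.1 Related Work

**Non-convex constrained optimization.** Games with surrogate losses were developed by Cotter et al. [7] and Narasimhan et al. [18]. We use the auxiliary variables of [6, 18]. Chamon et al. [4] treat general parameterizations, given approximate minimizers of the Lagrangian. For convex problems, Yu, Lee and Lee [25] obtain the rate $\tilde O(N^{-1/2})$ without Slater's condition. We remove $\kappa$ by the classical device of guessing the optimal value [16], and claim no novelty for that step.

**Neural tangent kernel.** The distribution-free linearization error $m^{-1/6}$ for two-layer ReLU networks appears in [24, Lemma 23], following [12]. Chen, Minasyan, Lee and Hazan [5] prove average regret bounds with error $m^{-1/6}$ for deep ReLU networks and $m^{-1/2}$ for two-layer networks with smooth activations. We know of no earlier distribution-free $m^{-1/2}$ guarantee against the best ReLU network in the ball. Kim and Pilanci [14] obtain polynomial-time logarithmic-factor approximations for Gaussian data.

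**Techniques.** Our neurons follow the perturbed leader, as in [2, 23], with the initialization as the perturbation. Those papers assume an optimization oracle. We construct one by a smoothed analysis in the sense of [21], and bound stability by Gaussian smoothing as in [1]. Our counting argument uses the Wills functional [10], whose relation to metric entropy was developed by Mourtada [17]. To control dependence between neurons, we borrow the billboard model of differential privacy [11] and the use of privacy against adaptivity [8]. The rounding step adapts [22], and the reduction from noisy parities follows the approach of [9, 13].

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_S$ for projection onto $S$, $[n]=\{1,\dots,n\}$, and $\sigma(u)=u_+=\max(u,0)$. Derivatives of losses are taken in the first argument. In our upper bounds, $O(\cdot)$ hides factors polynomial in the number $K$ of rates and nothing else, while $\tilde O(\cdot)$ also hides logarithms. Running time counts arithmetic operations, comparisons, random draws, and evaluations of the given functions and their subgradients.

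### 1.3 Organization

Section 2 describes the problem and the procedure. Section 3 develops the convergence theorem, Section 4 gives lower bounds, and Section 5 concludes. Appendix A explains how a single network is extracted. Appendix B contains the proofs.

## 2 Problem Setup

### 2.1 Optimization Formulation

Let $\mathcal D_0,\dots,\mathcal D_K$ be distributions of $(x,z)\in\mathbb R^d\times\{-1,1\}$. For a model $y(\theta;x)$, put $r_k(\theta)=\mathbb E_{\mathcal D_k}h_k(y(\theta;x),z)$. The problem is
$$\min_{\theta\in\Theta} r_0(\theta)\quad\text{subject to}\quad g_j(r_1(\theta),\dots,r_K(\theta))\le0,\quad j\in[J].$$
The functions $h_1,\dots,h_K$ may be discontinuous. They have surrogates $\tilde h_k\ge h_k$. We set $\tilde h_0=h_0$ and define $\tilde r_k$ from $\tilde h_k$. The vectors $r$ and $\tilde r$ are indexed by $0,\dots,K$, and each $g_j$ ignores coordinate $0$.

**Assumption 1.**

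1. Under every $\mathcal D_k$, $\|x\|\le1$.
2. Each $\tilde h_k(\cdot,z)$ is convex and 1-Lipschitz on $\mathbb R$, has a 1-Lipschitz derivative, and satisfies $|\tilde h_k(0,z)|\le1$.
3. Each $g_j$ is convex, nondecreasing in every argument, and 1-Lipschitz for $\|\cdot\|_\infty$.

Other constants reduce to 1 by rescaling. In [6], these regularity conditions are imposed on bounded domains that are taken to contain all outputs and rates. Such functions extend to the whole space: continue $\tilde h_k$ affinely, and replace $g_j$ by $\inf_{\xi'}\{g_j(\xi')+\|(\xi-\xi')_+\|_\infty\}$, with $\xi'$ ranging over the original domain.

As in [6, 18], the benchmark is
$$\mathrm{OPT}=\min\{r_0(\theta):\theta\in\Theta,\ g_j(\tilde r(\theta))\le0\text{ for all }j\},$$
with $\mathrm{OPT}=\infty$ if the set is empty. We do not assume strict feasibility.

### 2.2 Concrete Examples

**Group recall.** Let $\mathcal D_k$ be the law of the positive examples in group $k$. Take $h_k=\mathbf 1\{zy\le0\}$, $\tilde h_k=\log_2(1+e^{-zy})$ and $g_k(\xi)=\xi_k-\alpha_k$. The constraints require recall at least $1-\alpha_k$ in group $k$.

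**Discrete data.** For $d\ge2$, any distribution with an atom violates (1). Assumption 1 allows such distributions, including categorical features and the empirical distribution of a training set.

### 2.3 Prediction Model

As in [6], we take
$$y(\theta;x)=\frac1{\sqrt m}\sum_{i=1}^m b_i\sigma(a_i^\top x),\qquad \theta=(a_1,\dots,a_m),\qquad \Theta=\{\theta:\|\theta-\theta^0\|\le D\},$$
where $D\ge1$. The signs $b_i$ are uniform and are not trained, $a_i^0\sim\mathcal N(0,I_d/d)$, and all these variables are independent. We also use the rescaled weights $w_i=\sqrt d\,a_i$, so that $w_i^0\sim\mathcal N(0,I_d)$.

### 2.4 A Minimax Framework and the Training Procedure

For a guess $\gamma$ of OPT, define
$$G_\gamma(\xi)=\max\{\xi_0-\gamma,\ g_1(\xi),\dots,g_J(\xi)\}.$$
For a ridge parameter $\rho\in[0,2]$, we consider the Lagrangian
$$G_\gamma(\xi)+\lambda^\top(\tilde r(\theta)-\xi)+\rho\|\theta-\theta^0\|^2,$$
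with $\xi\in\Xi=[-B,B]^{K+1}$ and $\lambda\in\Lambda=\{\lambda\ge0:\|\lambda\|_1\le1\}$.

Given a sample budget $N$ and $\delta\in(0,1)$, set $\tau=2^{-12}$ and
$$\iota=\Big\lceil C_0\log\frac{2md(K+1)}\delta\Big\rceil,\qquad T=\min\Big\{N,\Big\lfloor\frac{md}{18(K+2)\iota^5}\Big\rfloor\Big\},\qquad B=1+D+4\sqrt\iota,$$
$$\nu=\frac1{D\sqrt T},\qquad \rho_0=C_1\nu+\frac{\sqrt{d/m}}\tau,\qquad \mu_t=\rho_0T+(\rho_0+\rho)t,\qquad \eta_t=\frac{\sqrt{d/m}}{\mu_t}.$$
Here $C_0$ is a large absolute constant, and $C_1\ge1$ is a constant, polynomial in $K$, fixed in Appendix B.5. Note that $\eta_tT\le\tau$. If $T=0$, we simply return $\theta^0$.

**Algorithm 1 (one run with parameters $\gamma,\rho$).** Start from $\xi^1=\lambda^1=0$. For $t=1,\dots,T$:

1. For each neuron $i$, apply Algorithm 2 below, with precision $q=2\iota$, to
$$v\mapsto\tfrac12\|v-w_i^0\|^2+\eta_tb_i\sum_{s<t}\zeta_s\sigma(x_s^\top v). \tag{2}$$
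Call the result $w_i^t$. These weights define $\theta^t$.
2. For $k=0,\dots,K$, draw $(x_{t,k},z_{t,k})\sim\mathcal D_k$ and compute $y_{t,k}=y(\theta^t;x_{t,k})$.
3. With probability $\lambda_k^t$, select index $k$, set $x_t=x_{t,k}$, and draw $\zeta_t\in\{-1,1\}$ with mean $\frac12\tilde h_k'(y_{t,k},z_{t,k})$. With the remaining probability, set $x_t=0$ and $\zeta_t=1$.
4. Let $\hat r_{t,k}$ be $\tilde h_k(y_{t,k},z_{t,k})$ plus independent $\mathcal N(0,1)$ noise. With $\nabla G_\gamma$ a subgradient, update
$$\xi^{t+1}=\Pi_\Xi\Big(\xi^t-\frac B{\sqrt T}\big(\nabla G_\gamma(\xi^t)-\lambda^t\big)\Big),\qquad \lambda^{t+1}=\Pi_\Lambda\big(\lambda^t+\nu(\hat r_t-\xi^t)\big).$$

If the activation patterns were frozen, minimizing (2) would be a stochastic gradient method with weight decay. Global minimization also lets a neuron cross activation boundaries that its gradient does not detect.

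The *full procedure* runs Algorithm 1 on a grid of values $(\gamma,\rho)$ and rounds the iterates to one network, as described in Appendix A.

**Theorem 1 (Informal main theorem).** *Suppose that Assumption 1 holds and the benchmark is finite. In polynomial time and with high probability, the full procedure finds $\hat\theta\in\Theta$ whose optimality gap and constraint violation are both $\tilde O(D/\sqrt N+D^2\sqrt{d/m})$.*

## 3 Main Results

We first solve (2) when its data are independent of its Gaussian center. We then show that Algorithm 1 nearly preserves this independence. These two facts give a regret bound, from which the main theorem follows. Assumption 1 is in force throughout.

### 3.1 Global Optimization of a Single Neuron

Fix vectors $x_1,\dots,x_n$ in the unit ball and coefficients of arbitrary signs with $\sum_i|c_i|\le\tau$. Consider
$$U_w(v)=\tfrac12\|v-w\|^2+\sum_{i=1}^nc_i\sigma(x_i^\top v).$$
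For $R\ge0$, let $I_R(v)=\{i:|x_i^\top v|\le R\}$ index the nearby activation boundaries. Define
$$Z_R(v)=\sum_{i:\,x_i^\top v>R}c_ix_i+\sum_{i\in I_R(v)}[0,1]\,c_ix_i,\qquad A_R(w)=\{v:w-v\in Z_R(v)\}.$$
The zonotope $Z_R(v)$ is an enlarged subdifferential, and $A_R(w)$ is a set of approximately stationary points. Directly from the definitions,
$$\max_i|x_i^\top(v-v')|\le R'\quad\Longrightarrow\quad I_R(v)\subseteq I_{R+R'}(v')\ \text{ and }\ Z_R(v)\subseteq Z_{R+R'}(v'). \tag{3}$$

The key observation is that, for Gaussian $w$, there are few well-separated approximately stationary points. Moreover, the boundaries near each of them are essentially confined to a few directions.

**Lemma 2.** *Let $q\ge2$ be an integer with $n\le2^q$, let $R\in(0,1]$, and let $w\sim\mathcal N(0,I_d)$. With probability at least $1-5e^{\sqrt q}2^{-q}$:*

*(a) $A_{3R}(w)$ does not contain $64^q$ points at pairwise distances at least $R/4$;*

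*(b) for every $v\in A_{3R}(w)$, there is a subspace $V$ of dimension at most $q$ with*
$$\sum_{i\in I_{3R}(v)}|c_i|\operatorname{dist}(x_i,V)\le8\tau R.$$

*Proof.* See Appendix B.1.

Part (b) lets a random perturbation halve the distance to a minimizer with probability $2^{-O(q)}$. Part (a) keeps the number of candidates from multiplying across scales.

**Algorithm 2 (perturb, project and prune).** Let $M=64^q$ and start with the list $\{w\}$. For $R=1,\frac12,\dots,2^{1-q}$:

1. For each $u$ in the list, repeat the following $M$ times. Draw $\omega\sim\mathcal N(0,I_d)$. Compute a point $v\in w-Z_R(u)$ within distance $R/8$ of the projection of $u+R\omega/\sqrt q$ onto that set. Keep $v$ if $\|v-u\|\le2R$.
2. Replace the list by a maximal subset of the kept points with pairwise distances at least $R/4$. If it is empty or has at least $M$ points, stop and return $w$.

Finally, return the point of the list with the smallest value of $U_w$.

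**Proposition 3.** *There is an absolute constant $q_0$ such that the following holds for $q\ge q_0$ and $n\le2^q$. Algorithm 2 runs in time $(n+1)d\,2^{O(q)}$, with an absolute constant in the exponent. Its output always satisfies $\|\hat v-w\|\le\sum_i|c_i|$. If $w\sim\mathcal N(0,I_d)$, then with probability at least $1-2^{-q/2}$,*
$$U_w(\hat v)\le\min_vU_w(v)+2^{-q}.$$

*Proof.* See Appendix B.2.

### 3.2 Decoupling the Neurons from the Feedback

The signs $\zeta_s$ in (2) depend on $w_i^0$, so Proposition 3 does not apply directly. The randomization in Steps 3 and 4 of Algorithm 1 makes this dependence weak.

The *seed* of neuron $i$ consists of $w_i^0$, $b_i$ and the random draws in its calls to Algorithm 2. The *transcript* consists of the samples, the selected indices, the signs $\zeta_t$ and the vectors $\hat r_t$. Thus $w_i^t$ is a function of seed $i$ and the transcript before round $t$.

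For $S\subseteq[m]$, let $\mathbb E_S$ refer to a modified run in which the neurons in $S$ are omitted from the sums $y_{t,k}$. In that run, the transcript is independent of the seeds in $S$. Let $\mathcal E$ be the event that $|x_{t,k}^\top w_i^0|\le2\sqrt\iota$ for all $i,t,k$. Its complement has probability at most $2mT(K+1)e^{-2\iota}$.

**Lemma 4.** *If $|S|\le\iota$ and $F\in[0,1]$ is a function of the seeds and the transcript, then*
$$\mathbb E[F\mathbf 1_{\mathcal E}]\le e\big(\mathbb E_SF+e^{-\iota^2}\big).$$

*Proof.* See Appendix B.3.

### 3.3 Online Learning without Linearization

Put $\ell_t(\theta)=2\zeta_ty(\theta;x_t)$, $E_t=\|\theta^t-\theta^0\|^2$ and $\bar E=T^{-1}\sum_tE_t$.

**Proposition 5.** *With probability at least $1-2^{-\iota/2}$, simultaneously for all $\theta\in\mathbb R^{md}$,*
$$\frac1T\sum_{t=1}^T\big(\ell_t(\theta^t)-\ell_t(\theta)\big)+(\rho_0+\rho)\bar E\le(2\rho_0+\rho)\|\theta-\theta^0\|^2+\frac8{\rho_0T}+O\Big(\frac\iota{\sqrt{md}}\Big).$$

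*Proof.* See Appendix B.4.

The term $D^2\sqrt{d/m}$ in the main theorem comes from $\rho_0D^2$. It is the cost of the regularization that keeps the total weight in (2) below $\tau$.

### 3.4 From Regret to Near-optimality and Near-feasibility

Define
$$\varepsilon=\frac{D\iota}{\sqrt N}+D^2\sqrt{\frac dm}+\frac{D\iota^4}{\sqrt{md}}.$$
When $T\ge1$, the choice of $T$ gives $D\iota/\sqrt T=O(\varepsilon)$.

**Proposition 6.** *With probability at least $1-2^{1-\iota/2}$, a run of Algorithm 1 satisfies*
$$G_\gamma\Big(\frac1T\sum_{t=1}^T\tilde r(\theta^t)\Big)+\rho(\bar E-D^2)\le(\mathrm{OPT}-\gamma)_++O(\varepsilon).$$

*Proof.* See Appendix B.5.

### 3.5 Global Convergence for Arbitrary Data

**Theorem 7.** *Suppose that Assumption 1 holds. The full procedure uses at most $2N$ samples from each $\mathcal D_k$, runs in time polynomial in $m,d,K,J$ and $1/\delta$, and returns $\hat\theta\in\Theta$. With probability at least $1-\delta$ over the initialization, the samples and the algorithm, either $\mathrm{OPT}=\infty$ or*
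$$\max\Big\{r_0(\hat\theta)-\mathrm{OPT},\ \max_jg_j(r(\hat\theta))\Big\}\le O\Big(\frac{D\iota}{\sqrt N}+D^2\sqrt{\frac dm}+\frac{D\iota^4}{\sqrt{md}}\Big).$$

*Proof.* See Appendix B.6.

Besides improving both exponents and removing (1), Theorem 7 needs no randomization at prediction time. Its failure probability can also be made arbitrarily small for fixed $D$, whereas that of [6] contains a term of order $1/D$. The proof in [6] likewise needs the benchmark to be finite.

## 4 Lower Bounds

Both lower bounds use the loss $h_0(y,z)=-zy$ and vacuous constraints.

We assume the standard hardness of learning parity with noise [3], in our model of computation. Let $S\subseteq[n]$ be uniformly random. Consider independent samples $(u,z)$, where $u$ is uniform on $\{-1,1\}^n$ and $z$ is $\prod_{i\in S}u_i$ flipped with probability $1/4$. The hypothesis is that no polynomial-time algorithm distinguishes these, with constant advantage, from samples with independent uniform labels.

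**Theorem 8.** *Assume this hypothesis. Fix $\alpha,\epsilon_0>0$ and $\beta\ge0$ with $\alpha+2\beta<1$, and let $d=\lceil m^\alpha\rceil$ and $D=m^\beta$. No polynomial-time algorithm returns, for all large $m$ and every distribution on the unit ball, with probability at least $2/3$, a point $\hat\theta\in\Theta$ with*
$$r_0(\hat\theta)\le\min_\Theta r_0+m^{-\epsilon_0}D^2\sqrt{d/m}.$$
*This remains true if the distributions must satisfy (1) with $c=4\sqrt d$.*

*Proof.* See Appendix B.7.

With constant constraint functions and $D=1$, the algorithm of [6] reduces to projected stochastic gradient descent with step size at most $T^{-1/2}$. The next result is unconditional. It shows that the guarantee of [6] fails without (1), so a change of algorithm is needed.

**Proposition 9.** *Fix $d\ge2$ and $D=1$. There is $c_d>0$ such that, for every large $m$, some distribution on three points has the following property. For every $T$ and every constant step size at most $T^{-1/2}$, with probability at least $0.8$, all $T$ iterates of projected stochastic gradient descent satisfy*
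$$r_0(\theta^t)-\min_\Theta r_0\ge c_dm^{-1/6}.$$

*Proof.* See Appendix B.8.

## 5 Conclusion

Width $\tilde O(dD^4/\epsilon^2)$ suffices to train a two-layer ReLU network to accuracy $\epsilon$ under non-convex constraints, for arbitrary bounded data. Under the parity hypothesis, the underlying width term cannot be improved by a polynomial factor.

It remains open whether a practical algorithm attains this rate, and whether the argument extends to deeper networks, where the objective no longer separates over neurons. We have also kept the benchmark of [6]. Its surrogate feasible set can be much smaller than the true one, and can be empty for exact parity constraints.

## Appendix A: Rounding and Selection

The full procedure has four steps.

**Runs.** Let $n_T=\lceil\sqrt T\rceil$. Run Algorithm 1 for every $\gamma\in\{lB/n_T:l\in\mathbb Z,\ |l|\le n_T\}$ and every $\rho\in\{0,\nu,\dots,n_T\nu\}$. There are at most $15T$ runs. They share the initialization and the training samples.

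**Mixing.** The largest $\rho$ is at least $1/D$. For this value, Proposition 3 gives $\|w_i^t-w_i^0\|\le\eta_tt\le\sqrt{d/m}/\rho$, and hence $\bar E\le D^2$.

For each $\gamma$, let $\rho'$ be the smallest grid value whose run has $\bar E\le D^2$. If $\rho'=0$, let $\pi$ be uniform on the iterates of that run. Otherwise, let $\pi$ be the mixture of the uniform distributions for $\rho'-\nu$ and $\rho'$ that satisfies $\mathbb E_\pi\|\theta-\theta^0\|^2=D^2$.

**Rounding.** Let $\pi_i$ be the marginal of $a_i$ under $\pi$. While at least two marginals are not point masses, choose two such marginals and two atoms in each. Transfers of mass within the two pairs form a plane. This plane contains a line along which $\sum_i\mathbb E_{\pi_i}\|a-a_i^0\|^2$ is constant. Move along that line until an atom loses all its mass, choosing between the two directions at random so that the step has mean zero.

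After at most $2mT$ steps, at most one marginal is not a point mass. Reset that neuron to its initial value, and give every other neuron its remaining atom. The resulting candidate lies in $\Theta$. Produce $\iota$ independent candidates for each $\gamma$.

**Selection.** Estimate $\tilde r$ for every candidate from $T$ fresh samples per distribution. Among candidates whose estimated constraint values are all at most $C_2\varepsilon$, return one with the smallest estimated objective. If there is none, return $\theta^0$. The constant $C_2$ is fixed in Appendix B.6.

## Appendix B: Proofs

### B.1 Proof of Lemma 2

Let $\varphi_s$ be the density of $\mathcal N(0,s^2I_d)$. Set $s=R/(32\sqrt q)$ and $\beta=8\tau R$, and define
$$F(w,v)=\mathbf 1\Big\{\max_i|x_i^\top v|\le4\sqrt q\Big\}\max_{z\in Z_{4R}(v)}\varphi_s(w-v-z).$$
Let $\mathcal B$ be the set of $v$ such that $\sum_{i\in I_{4R}(v)}|c_i|\operatorname{dist}(x_i,V)>\beta$ for every subspace $V$ of dimension at most $q$. We first prove
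$$\mathbb E_w\int F(w,v)\,dv\le e^{\sqrt q},\qquad \mathbb E_w\int_{\mathcal B}F(w,v)\,dv\le2^{-q}e^{\sqrt q}. \tag{4}$$

**Integrating over the center.** We use two facts about intrinsic volumes $V_l$. For a nonempty compact convex set $Z$, Hadwiger's formula [10] (see also [17, Theorem 2.1]) states that
$$\int\max_{z\in Z}\varphi_s(w-z)\,dw=\sum_{l\ge0}V_l(Z)(\sqrt{2\pi}\,s)^{-l}.$$
For a zonotope, $V_l$ is the sum of the $l$-dimensional volumes of the parallelotopes spanned by the $l$-element subsets of its generators [20, Section 5.3]. Hence $V_l(Z_{4R}(v))=P_l(v)/l!$, where $P_0=1$ and
$$P_l(v)=\sum_{i_1,\dots,i_l\in I_{4R}(v)}|c_{i_1}\cdots c_{i_l}|\operatorname{vol}(x_{i_1},\dots,x_{i_l}).$$

With $\varsigma=\sqrt{1+s^2}$, Gaussian conditioning gives
$$\varphi_1(w)\,\varphi_s(w-v-z)=\varphi_\varsigma(v+z)\,\varphi_{s/\varsigma}\big(w-(v+z)/\varsigma^2\big).$$
When the indicator in $F$ equals one, every $z\in Z_{4R}(v)$ has $|v^\top z|\le4\tau\sqrt q$. Then $\varphi_\varsigma(v+z)\le e^{4\tau\sqrt q}\varphi_\varsigma(v)$. Integrating over $w$ and using $\sqrt{2\pi}\,\varsigma\ge1$, we obtain, for every measurable $\mathcal S$,
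$$\mathbb E_w\int_{\mathcal S}F(w,v)\,dv\le e^{4\tau\sqrt q}\sum_{l\ge0}\frac{\mathbb E[\mathbf 1_{\mathcal S}(v)P_l(v)]}{l!\,s^l},\qquad v\sim\mathcal N(0,\varsigma^2I_d). \tag{5}$$

For linearly independent $x_{i_1},\dots,x_{i_l}$, the vector of their inner products with $v$ has density at most $(2\pi)^{-l/2}/\operatorname{vol}(x_{i_1},\dots,x_{i_l})$. The volumes therefore cancel, and
$$\mathbb EP_l\le\big(8\tau R/\sqrt{2\pi}\big)^l\le(\beta/2)^l.$$

Adding a vector to a parallelotope multiplies its volume by the distance from that vector to the span. So on $\mathcal B$ we have $P_{l+1}\ge\beta P_l$ for $l\le q$. This gives
$$\mathbb E[\mathbf 1_{\mathcal B}P_l]\le\beta^{l-q}\,\mathbb EP_q\le2^{-q}\beta^l\qquad(l\le q).$$
The bound $2^{-q}\beta^l$ also holds for $l>q$, since $\mathbb EP_l\le(\beta/2)^l$. As $\beta/s=\sqrt q/16$, substituting in (5) proves (4).

**Counting.** Except with probability $2ne^{-2q}\le2^{-q}$, we have $\max_i|x_i^\top w|\le2\sqrt q$. Assume this, and take $v_0\in A_{3R}(w)$. Then $\|v_0-w\|\le\tau$. If $\max_i|x_i^\top(v-v_0)|\le R$, the indicator in $F$ equals one, and (3) allows the choice $z=w-v_0$. Thus
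$$F(w,v)\ge\varphi_s(v-v_0).$$
Under $\mathcal N(v_0,s^2I_d)$, such points $v$ have probability at least $1-2ne^{-512q}\ge3/4$.

If (b) fails at $v_0$, all these points lie in $\mathcal B$ by (3). Hence $\int_{\mathcal B}F\,dv\ge1/2$.

If (a) fails, take $64^q$ separated points and their Voronoi cells. The Gaussian around any one of them leaves its cell with probability at most
$$64^qe^{-(R/8)^2/(2s^2)}=64^qe^{-8q}\le1/4.$$
Each cell then contributes at least $1/2$, so $\int F\,dv\ge64^q/2$.

By (4) and Markov's inequality, each of these two conclusions has probability at most $2e^{\sqrt q}2^{-q}$. Adding the three failure probabilities proves the lemma. ∎

### B.2 Proof of Proposition 3

Every candidate has the form $w-\sum_i\alpha_ic_ix_i$ with $\alpha_i\in[0,1]$, which gives the distance bound. A linear function is minimized over $Z_R(u)$ in time $O((n+1)d)$. The Frank–Wolfe method applied to the squared distance has error $O(1/l)$ after $l$ steps, so by strong convexity it finds each approximate projection in $O(R^{-2})$ steps. The cap on the list size now gives the running time.

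Let $v^*$ minimize $U_w$. Replace by zero every term with $c_i<0$ and $x_i^\top v^*=0$. The resulting function dominates $U_w$, agrees with it at $v^*$, and is convex near $v^*$. Its optimality condition gives $w-v^*\in Z_0(v^*)$.

Fix $w$ for which the conclusions of Lemma 2 hold at all $q$ scales. By (3), every point kept at scale $R$ lies in $A_{3R}(w)$. Part (a) therefore keeps the list size below $M$.

Suppose the list at scale $R$ contains $u$ with $\|u-v^*\|\le R$. This is true initially. By (3), $v^*\in w-Z_R(u)$ and $I_R(u)\subseteq I_{3R}(v^*)$. Let $V$ be the subspace that part (b) provides for $v^*$. For one trial, write
$$p=u-v^*+R\omega/\sqrt q,\qquad h=\Pi_{w-Z_R(u)}(v^*+p)-v^*.$$
The projection inequality gives $\|h\|^2\le p^\top h$. Also $h=\sum_{i\in I_R(u)}\alpha_ic_ix_i$ with $|\alpha_i|\le1$. Hence
$$\|h\|^2\le\|\Pi_Vp\|\,\|h\|+\sum_{i\in I_R(u)}|c_i|\,|p^\top\Pi_{V^\perp}x_i|. \tag{6}$$

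The sum has expectation at most $2R\cdot8\tau R$. With probability at least $1/2$, it is therefore at most $32\tau R^2=R^2/128$. This event depends only on $\Pi_{V^\perp}\omega$.

Next, $\|\Pi_Vp\|\le R/16$ whenever $\Pi_V\omega$ lies in a cube of side $1/8$ in $V$ centered at $\sqrt q\,\Pi_V(v^*-u)/R$. Points of this cube have norm at most $17\sqrt q/16$. Its probability is thus at least
$$(8\sqrt{2\pi})^{-q}e^{-(17/16)^2q/2}\ge36^{-q}.$$

The two events are independent. When both occur, (6) gives $\|h\|\le R/8$. The computed point is then within $R/4$ of $v^*$ and is kept. By maximality, the new list has a point within $R/2$ of $v^*$.

All $M$ trials fail with probability at most $\exp(-\frac12(16/9)^q)$. The total failure probability is therefore at most
$$q\Big(5e^{\sqrt q}2^{-q}+\exp\big(-\tfrac12(16/9)^q\big)\Big)\le2^{-q/2}$$
for large $q$. On success, the last list has a point within $2^{-q}$ of $v^*$. The claim follows because $U_w$ is $2\tau$-Lipschitz on the ball of radius $\tau$ around $w$. ∎

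### B.3 Proof of Lemma 4

Condition on the seeds and the samples. They have the same law in both runs, and they determine whether $\mathcal E$ holds. Suppose it does.

Since $\|w_i^t-w_i^0\|\le\tau$, omitting $S$ changes each $y_{t,k}$, for any fixed past transcript, by at most
$$\Delta=3\iota^{3/2}/\sqrt{md}.$$
The selected index has the same conditional law in both runs. So the likelihood ratio $L$ of the true transcript to the modified one is a product of at most $T(K+2)$ factors, one for each $\hat r_{t,k}$ and each $\zeta_t$.

Let $\alpha=2\iota^2$. Under the modified run, each factor has conditional $\alpha$-th moment at most $e^{\alpha^2\Delta^2/2}$:

- For $\hat r_{t,k}$, the two laws are unit-variance Gaussians whose means differ by at most $\Delta$.
- For a randomly drawn $\zeta_t$, all probabilities are at least $1/4$ and change by at most $\Delta/4$. The log-ratio lies in $[-\Delta,\Delta]$ and has nonpositive mean, so Hoeffding's lemma applies.

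The choice of $T$ gives $\alpha T(K+2)\Delta^2\le1$. Hence $\mathbb E_SL^\alpha\le e^{\alpha/2}$, and
$$\mathbb E_S[FL]\le e\,\mathbb E_SF+e^{1-\alpha}\,\mathbb E_SL^\alpha\le e\,\mathbb E_SF+e^{1-\iota^2}.$$
Integrating over the seeds and samples in $\mathcal E$ finishes the proof. ∎

### B.4 Proof of Proposition 5

**Stability of one neuron.** In the setting of Section 3.1, let $\psi(w)=\min_vU_w(v)$. Substituting $v=w+u$ shows that $\psi$ is $\tau$-Lipschitz. For $\|x\|\le1$ and $0<\eta\le\tau$, put
$$X(w)=2\psi(w)-\psi(w+\eta x)-\psi(w-\eta x)+\eta^2\|x\|^2.$$
Suppose that $U_w(\hat v)\le\psi(w)+\epsilon$. Completing the square gives
$$Q_\pm:=\min_v\{U_w(v)\mp\eta x^\top(v-\hat v)\}=\psi(w\pm\eta x)-\tfrac12\eta^2\|x\|^2\pm\eta x^\top(\hat v-w).$$
The two numbers $U_w(\hat v)-Q_\pm$ are nonnegative and sum to at most $X(w)+2\epsilon$. If $|c|\le\eta$, then $c\sigma(x^\top v)\ge c\sigma(x^\top\hat v)-\eta|x^\top(v-\hat v)|$. It follows that
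$$U_w(\hat v)+c\sigma(x^\top\hat v)\le\min_v\{U_w(v)+c\sigma(x^\top v)\}+X(w)+2\epsilon. \tag{7}$$

Taking $\epsilon=0$ shows that $X\ge0$, and the Lipschitz bound gives $X\le2\tau\eta+\eta^2\le\eta$. For standard Gaussian $w$, integration by parts gives
$$\Big|\frac{d^2}{dh^2}\mathbb E\psi(w+hx)\Big|=\big|\mathbb E[(x^\top w)\,x^\top\nabla\psi(w+hx)]\big|\le\tau.$$
Hence $\mathbb EX\le2\eta^2$.

**Accuracy of the calls.** Apply Lemma 4 with $S=\{i\}$ to the indicator that $w_i^t$ is not a $4^{-\iota}$-approximate minimizer of (2). In the modified run, Proposition 3 applies conditionally on the transcript and $b_i$. So the probability that $\mathcal E$ holds and some call fails is at most $emT(2^{-\iota}+e^{-\iota^2})$.

**Summing the stability terms.** Let $X_{i,t}$ be $X(w_i^0)$ for problem (2), with $x=x_t$ and $\eta=\eta_t$. Set
$$Y_i=\frac1T\sum_t\frac{X_{i,t}}{\eta_t}\in[0,1].$$
For a fixed transcript, $Y_i$ depends only on seed $i$. Its mean over an independent seed is at most $p=2\sqrt{d/m}/(\rho_0T)$. Since $\iota\ge\log m$, Lemma 4 gives, for $|S|=\iota$,
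$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{i\in S}Y_i\Big]\le e(p^\iota+m^{-\iota}).$$

We now use the moment method of [19]. The sum of $Y_{i_1}\cdots Y_{i_\iota}$ over ordered tuples of distinct indices is at least $(\sum_iY_i-\iota)_+^\iota$. Its expectation on $\mathcal E$ is at most $e(mp+1)^\iota$. By Markov's inequality, outside a subset of $\mathcal E$ of probability at most $e2^{-\iota}$,
$$\sum_iY_i\le\iota+2(mp+1)\quad\text{on }\mathcal E. \tag{8}$$
For large $C_0$, all failure probabilities so far, including that of $\mathcal E$, sum to at most $2^{-\iota/2}$.

**Telescoping.** Define
$$\Phi_t(\theta)=\sum_{s\le t}\ell_s(\theta)+\mu_t\|\theta-\theta^0\|^2=\frac{2\mu_t}d\sum_i\Big[\tfrac12\|w_i-w_i^0\|^2+\eta_tb_i\sum_{s\le t}\zeta_s\sigma(x_s^\top w_i)\Big].$$
Summing (7) over the neurons gives
$$\Phi_t(\theta^t)\le\min\Phi_t+\frac2{\sqrt{md}}\sum_i\frac{X_{i,t}}{\eta_t}+\frac{4m\mu_t}d\,4^{-\iota}.$$
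Since $\mu_t=O(T\sqrt d)$ and $T\le md$, the last term is $O(1/\sqrt{md})$ for large $C_0$. On the other hand,
$$\Phi_t(\theta^t)\ge\min\Phi_{t-1}+\ell_t(\theta^t)+(\rho_0+\rho)E_t.$$
Sum over $t$, use $\min\Phi_0=0$ and $\min\Phi_T\le\Phi_T(\theta)$, and divide by $T$. By (8), the stability terms contribute at most $8/(\rho_0T)+2(\iota+2)/\sqrt{md}$. ∎

### B.5 Proof of Proposition 6

**The initial network.** Let $Y=\sup_{\|x\|\le1}|y(\theta^0;x)|$. The contraction inequality [15, Theorem 4.12] states that, for convex increasing $f\ge0$ and $u$ ranging over a bounded set,
$$\mathbb Ef\Big(\tfrac12\sup_u\Big|\sum_ib_i\sigma(u_i)\Big|\Big)\le\mathbb Ef\Big(\sup_u\Big|\sum_ib_iu_i\Big|\Big).$$
Apply it conditionally on $\theta^0$, with $f(t)=e^{t^2/4}$ and $u_i=x^\top a_i^0/\sqrt m$. Since $m^{-1/2}\sum_ib_ia_i^0\sim\mathcal N(0,I_d/d)$, we get
$$\mathbb Ee^{Y^2/16}\le\big(1-\tfrac1{2d}\big)^{-d/2}\le\sqrt2.$$
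So, except with probability $\sqrt2e^{-\iota}$, we have $Y\le4\sqrt\iota$. In that case
$$|\tilde h_k(y(\theta;x),z)|\le B-D+\|\theta-\theta^0\|\quad\text{for all }k,\theta,x,z. \tag{9}$$

Condition on seeds for which (9) holds. We may assume that $\mathrm{OPT}<\infty$. Let $\theta^*$ attain it, and set $\xi^*=\tilde r(\theta^*)$. Then $\xi^*\in\Xi$ and $G_\gamma(\xi^*)\le(\mathrm{OPT}-\gamma)_+$.

**Martingale errors.** Consider martingale differences that are conditionally sub-Gaussian with the predictable variance proxy $O(B^2+E_t)$. The exponential supermartingale with parameter $\nu$ shows that, except with probability $e^{-\iota}$, their average is at most $O(W)$, where
$$W=\nu(B^2+\bar E)+\frac\iota{\nu T}=\nu\bar E+O(\varepsilon).$$
By (9), this applies to each $\tilde r_k(\theta^t)-\hat r_{t,k}$ and to $(\lambda^t)^\top(\hat r_t-\tilde r(\theta^t))$. It also applies to the centered version of $\ell_t(\theta^*)-\ell_t(\theta^t)$, because this difference is at most $2(D+\sqrt{E_t})$ in absolute value.

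We further assume that all noises in Step 4 are at most $2\sqrt\iota$ in absolute value, so that $\|\hat r_t-\xi^t\|^2=O(B^2+E_t)$. For large $C_0$, the exceptional events in this subsection have total probability at most $2^{-\iota/2}$.

**The three players.** By Step 3 and convexity of $\tilde h_k$, the conditional mean of $\ell_t(\theta^t)-\ell_t(\theta^*)$ is
$$\sum_k\lambda_k^t\,\mathbb E_{\mathcal D_k}\big[\tilde h_k'(y(\theta^t;x),z)\,(y(\theta^t;x)-y(\theta^*;x))\big]\ge(\lambda^t)^\top(\tilde r(\theta^t)-\xi^*).$$
Both $\rho_0D^2$ and $1/(\rho_0T)$ are $O(\varepsilon)$. So, on the event of Proposition 5,
$$\frac1T\sum_t(\lambda^t)^\top(\tilde r(\theta^t)-\xi^*)\le\rho(D^2-\bar E)-\rho_0\bar E+O(W)+O(\varepsilon). \tag{10}$$

Online projected gradient descent with step size $\eta$ has regret at most $\mathrm{diam}^2/(2\eta)$ plus $\eta/2$ times the sum of the squared gradient norms [26]. Together with the martingale bounds, this gives, for every $\lambda\in\Lambda$,
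$$\frac1T\sum_t(\lambda-\lambda^t)^\top(\tilde r(\theta^t)-\xi^t)\le O(W). \tag{11}$$
The gradients in the $\xi$-update have norm at most 2, so
$$\frac1T\sum_t\big[G_\gamma(\xi^t)+(\lambda^t)^\top(\xi^*-\xi^t)\big]\le G_\gamma(\xi^*)+O(B/\sqrt T). \tag{12}$$

The constants multiplying $W$ in (10) and (11) do not depend on $C_1$. Choose $C_1$ to be at least their sum. Then $-\rho_0\bar E$ absorbs the terms in $\nu\bar E$.

Let $\bar r$ and $\bar\xi$ be the averages of $\tilde r(\theta^t)$ and $\xi^t$. Add (10)–(12), use convexity of $G_\gamma$, and maximize over $\lambda\in\Lambda$. This yields
$$G_\gamma(\bar\xi)+\|(\bar r-\bar\xi)_+\|_\infty+\rho(\bar E-D^2)\le G_\gamma(\xi^*)+O(\varepsilon).$$
The first two terms sum to at least $G_\gamma(\bar r)$, because $G_\gamma$ is nondecreasing and 1-Lipschitz. ∎

### B.6 Proof of Theorem 7

If $T=0$, then $D=O(\varepsilon)$. Each $\tilde r_k$ is 1-Lipschitz in $\theta$, so $\theta^0$ satisfies the claim.

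Now let $T\ge1$. The sample count is immediate. The running time follows from $T\le md$ and Proposition 3 with $q=2\iota$. Assume that (9) holds and that the conclusion of Proposition 6 holds for every run. Suppose that $\mathrm{OPT}<\infty$.

**Mixing.** Since $|\mathrm{OPT}|\le B$, some grid value $\gamma$ lies in $[\mathrm{OPT},\mathrm{OPT}+B/\sqrt T]$. Fix it. We claim that
$$G_\gamma(\mathbb E_\pi\tilde r)\le O(\varepsilon). \tag{13}$$
If $\rho'=0$, this is Proposition 6. Otherwise, let the runs for $\rho'-\nu$ and $\rho'$ have weights $\alpha$ and $1-\alpha$, and mean squared displacements $\bar E_1$ and $\bar E_2$. Then
$$Q:=\alpha(\bar E_1-D^2)=(1-\alpha)(D^2-\bar E_2)\le D^2.$$
Average the two inequalities from Proposition 6 with these weights. The ridge terms sum to $-\nu Q\ge-D/\sqrt T$. Convexity of $G_\gamma$ gives (13).

**Rounding.** Fix $x$, and follow the quantities
$$f_i=\frac{b_i}{\sqrt m}\,\mathbb E_{a\sim\pi_i}\big[\sigma(a^\top x)-\sigma((a_i^0)^\top x)\big]$$
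through the rounding. Each is a martingale, and each step changes at most two of them. Orthogonality of increments and $(u+v)^2\le2u^2+2v^2$ give
$$\mathbb E\Big(\sum_i(f_i^{\rm end}-f_i^{\rm start})\Big)^2\le2\sum_i\operatorname{Var}(f_i^{\rm end})\le\frac2m\,\mathbb E\sum_i\mathbb E_{\pi_i^{\rm end}}\|a-a_i^0\|^2\le\frac{2D^2}m.$$
Resetting the last neuron changes the output by at most $\tau/\sqrt{md}$. A candidate $\theta'$ therefore satisfies
$$\mathbb E\big|y(\theta';x)-\mathbb E_\pi y(\theta;x)\big|\le2D/\sqrt m\quad\text{for every }x.$$
Integrate over each $\mathcal D_k$ and apply Markov's inequality to the sum over $k$. Since $\tilde h_k$ is convex and 1-Lipschitz, with probability at least $1/2$,
$$\tilde r_k(\theta')\le\mathbb E_\pi\tilde r_k+4(K+1)D/\sqrt m\quad\text{for all }k.$$
By (13), except with probability $2^{-\iota}$, some candidate has $r_0\le\mathrm{OPT}+O(\varepsilon)$ and $\max_jg_j(\tilde r)\le O(\varepsilon)$.

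**Selection.** All candidates lie in $\Theta$, so their losses are bounded by $B$. By Hoeffding's inequality, each estimated coordinate has error at most $B\sqrt{2\iota/T}=O(\varepsilon)$, except with probability $2e^{-\iota}$.

Choose $C_2$ large enough that the candidate just found passes the test. The selected $\hat\theta$ then has $r_0(\hat\theta)\le\mathrm{OPT}+O(\varepsilon)$, and by monotonicity
$$g_j(r(\hat\theta))\le g_j(\tilde r(\hat\theta))\le O(\varepsilon).$$
A union bound over the at most $15T$ runs and $5\iota T(K+1)$ estimates gives total failure probability at most $\delta$ for large $C_0$. ∎

### B.7 Proof of Theorem 8

Given a parity instance on $n$ bits, take $m=\lceil n^{6/\min(\alpha,\epsilon_0)}\rceil$. Then $d\ge n^6$ and $m^{-\epsilon_0}\le n^{-6}$. Pad $u$ with zeros and set
$$x=\tfrac12\big(u/\sqrt n+\omega\big),$$
where $\omega$ is independent and uniform on the unit sphere. Then $\|x\|\le1$. Every one-dimensional marginal of $\omega$ has density at most $\sqrt d$, so (1) holds with $c=4\sqrt d$.

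Write $\phi(a)=\mathbb E[z\sigma(a^\top x)]$, so that $r_0(\theta)=-m^{-1/2}\sum_ib_i\phi(a_i)$. With independent uniform labels, $r_0\equiv0$.

Now consider parity labels with $|S|=2l\ge2$, an event of probability $1/2-o(1)$. For an even integer $s$,
$$\mathbb E[u_1u_2\,\sigma(s+u_1+u_2)]=\tfrac12\mathbf 1\{s=0\}.$$
Conditioning on all but two coordinates of $S$ therefore gives
$$\Big|\mathbb E\Big[\prod_{i\in S}u_i\cdot\sigma\Big(\sum_{i\in S}u_i\Big)\Big]\Big|=\binom{2l-2}{l-1}2^{1-2l}\ge\frac{c_1}{\sqrt n}.$$
Here and below, $c_1,c_2,c_3$ are positive absolute constants. Negating one coordinate inside $\sigma$ reverses the sign of this expectation. Hence some $v\in\{0,\pm1\}^d$ supported on $S$ satisfies, for large $n$,
$$\phi(v)\ge\frac{c_1}{4n}-\frac12\sqrt{\frac nd}\ge\frac{c_2}n.$$

Add $n^2v/\sqrt d$ to the first $\lfloor D^2d/n^5\rfloor$ neurons with $b_i=1$. There are enough such neurons with probability $1-o(1)$, because $D^2d=o(m)$. The resulting parameter lies in $\Theta$. For each moved neuron, $\phi$ increases by at least
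$$c_2n/\sqrt d-2\,\mathbb E_x|x^\top a_i^0|.$$
The subtracted term has mean at most $2/\sqrt d$. By Markov's inequality, with probability $1-o(1)$,
$$r_0(\theta^0)-\min_\Theta r_0\ge\Delta:=c_3n^{-4}D^2\sqrt{d/m}.$$

An algorithm as in the statement has error at most $\Delta/2$ for large $n$, with probability at least $2/3$. Run it, and estimate $r_0(\theta^0)-r_0(\hat\theta)$ to accuracy $\Delta/8$ from fresh samples. Polynomially many suffice, since the summands are bounded by $D$. Declare "parity" if the estimate exceeds $\Delta/4$.

This happens with probability at least $1/3-o(1)$ for parity labels, and $o(1)$ for uniform labels. That contradicts the hypothesis. ∎

### B.8 Proof of Proposition 9

Constants in this proof may depend on $d$. Let $h=c\,m^{-1/3}$, with $c>0$ small. Give mass $1/4$ to each of the points $(e_1\pm he_2)/2$, with label $1$. Give mass $1/2$ to $e_1/2$, with label $-1$. Writing $a_{i1},a_{i2}$ for the first two coordinates of $a_i$, a direct computation gives
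$$r_0(\theta)=-\frac1{8\sqrt m}\sum_ib_i\big(h|a_{i2}|-|a_{i1}|\big)_+.$$
For $l=1,2$, let $S_l=\{i:|a_{i1}^0|\le lh(|a_{i2}^0|+1)\}$.

**Neurons outside $S_1$ never contribute.** Let $i\notin S_1$. Within distance $h/2$ of $a_i^0$, we have $|a_{i1}|>h|a_{i2}|$, so the three data points have the same activation. Since $\mathbb E[zx]=0$, the stochastic gradient steps of this neuron are martingale differences until it leaves that ball. They lie in a fixed plane and have norm at most $(mT)^{-1/2}$.

Each projection multiplies the displacement by a number in $(0,1]$. The displacement is thus a sum of these steps with nondecreasing weights in $[0,1]$. By summation by parts, its norm is at most twice the maximal norm of the martingale.

The maximal Azuma inequality, applied to two coordinates, bounds the probability of leaving the ball by $4e^{-mh^2/64}$. A union bound shows that, with probability $1-o(1)$, no such neuron leaves. By Cauchy–Schwarz and $\|\theta^t-\theta^0\|\le1$, every iterate then satisfies
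$$-r_0(\theta^t)\le\frac h{8\sqrt m}\sum_{i\in S_1,\ b_i=1}|a_{i2}^0|+\frac h8.$$

**A better network.** For $i\in S_2$, change the first coordinate of $a_i^0$ to $0$ if $b_i=1$, and to $h|a_{i2}^0|$ if $b_i=-1$. Call the result $\theta'$. Each change is at most $3h(|a_{i2}^0|+1)$, and $\mathbb P(i\in S_2\mid a_{i2}^0)=O(h(|a_{i2}^0|+1))$. Hence $\mathbb E\|\theta'-\theta^0\|^2=O(mh^3)=O(c^3)$. For small $c$, we have $\theta'\in\Theta$ with probability at least $0.9$. Moreover,
$$-r_0(\theta')=\frac h{8\sqrt m}\sum_{i\in S_2,\ b_i=1}|a_{i2}^0|.$$

With probability $1-o(1)$, there are $\Omega(mh)$ indices in $S_2\setminus S_1$ with $b_i=1$ and $|a_{i2}^0|\ge1$. Therefore
$$r_0(\theta^t)-r_0(\theta')\ge\Omega(\sqrt m\,h^2)-h/8=\Omega(m^{-1/6}).$$
All three events hold together with probability at least $0.8$ for large $m$. ∎
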